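# Attracting Nonstationary Cycles of BFGS Trust Region and Line Search Algorithms for Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that failure of the BFGS method on a smooth nonconvex function can be stable. There are a polynomial in two variables with bounded level sets and a nonempty open set of initial points and matrices from which BFGS with unit steps approaches a cycle of nonstationary points. All steps satisfy the strong Wolfe conditions with Armijo constant 1/10 and a prescribed curvature constant. If the initial radius is large enough, they are also accepted by the nonmonotone trust region algorithm with line search of Mo, Yan and Liu, for every acceptance threshold and every memory of at least two. The polynomial can be chosen so that failure occurs on any given compact set of starting points, for all initial matrices near the identity. Failure also occurs on a relatively open set of the functions that are constant on a line. For functions of class $C^r$, with $r$ finite and arbitrary, stable failure occurs for all Armijo constants.

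**Key words:** unconstrained optimization, BFGS method, nonmonotone trust region, line search, global convergence, attracting cycle

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is smooth but need not be convex. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Quasi-Newton methods build the model

$$m_k(s)=f_k+g_k^Ts+\tfrac12 s^TB_ks \tag{1.2}$$

and safeguard its minimizer by a line search or a trust region. Nocedal and Yuan [2] combined the two safeguards. Mo, Yan and Liu [1] added the adaptive reference value of Dai and Zhang [4], which refines the nonmonotone technique of Grippo et al. [3]. Their theorem that $\liminf\|g_k\|=0$ assumes that $\{B_k\}$ is bounded. Their computations use the BFGS formula, which does not guarantee this.

Powell [5] proved that BFGS with a Wolfe line search converges on convex functions. For nonconvex functions, Dai [7], building on Powell [6], and Mascarenhas [8] found counterexamples. Dai [9] later gave one with unit steps on a polynomial in four variables, and Mascarenhas [10] gave one with unit steps and bounded level sets. Recently Diao [11] treated arbitrary strong Wolfe constants, and Xie [12] studied convergence and failure on nonsmooth convex functions.

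The smooth counterexamples fit a function to a specially chosen sequence. To our knowledge, none has been shown to survive all small perturbations of the initial data. This leaves room for a natural explanation of the reliability of BFGS, namely that failure has probability zero. Lewis and Overton [13, Challenge 7.1] proposed a precise form of it. For a locally Lipschitz semialgebraic function with bounded level sets and random initial data, every cluster point should almost surely be stationary.

We show that this is false even for polynomials in the plane. Our results concern exact arithmetic and methods that try the full quasi-Newton step first.

1. On a polynomial with bounded level sets, BFGS fails from an open set of pairs $(x_0,B_0)$ (Theorem 5.1).
2. For a suitable polynomial, that set contains any given compact set of starting points, paired with all $B_0$ near $I$ (Theorem 5.2).
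3. Failure can also persist under all small perturbations of $f$ that keep it constant on a line. This gives an open set of least squares problems with an amplitude parameter (Theorem 5.3).

These results cover Armijo constants up to $1/10$. With a large initial radius and memory at least two, they cover the algorithm of [1] for every acceptance threshold. Theorem 5.4 removes the restriction on the Armijo constant for functions of any finite smoothness.

As in [6–10], our cycle is self-similar. The new step is to make it attracting. Second derivatives of $f$ along the limiting line do not affect the cycle, but they act as feedback gains on nearby sequences. We choose them to annihilate perturbations. Annihilation by time-varying gains is known in control theory (Artstein and Weiss [14]), and we prove the case that we need.

Section 2 states the algorithm. Section 3 constructs the cycle, Section 4 proves local convergence to it, and Section 5 derives the failure of global convergence.

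## 2 Algorithm

Let $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\delta_k=-g_k^Ts_k$. The BFGS formula is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.1}$$

The following scheme contains the BFGS version of the algorithm of [1], with the trial step of Assumption 4.3 there.

**Algorithm 2.1**

**Step 0** Choose $x_0$, a positive definite $B_0$, $\Delta_0>0$ and $c_0\in(0,1)$. Set $k=0$.

**Step 1** Stop if $g_k=0$. Otherwise minimize (1.2) approximately over $\|s\|\le\Delta_k$, taking $s=-B_k^{-1}g_k$ if it is feasible.

**Step 2** Choose a reference value $f_k^r\ge f_k$ and compute

$$r_k=\frac{f_k^r-f(x_k+s)}{m_k(0)-m_k(s)}.$$

**Step 3** If $r_k\ge c_0$, set $x_{k+1}=x_k+s$ and choose $\Delta_{k+1}\ge\Delta_k$. Otherwise find $x_{k+1}$ by a line search and reduce the radius.

**Step 4** Apply (2.1) if $y_k^Ts_k>0$, and keep $B_k$ otherwise. Increase $k$ and go to Step 1.

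The rule of [3] with memory $\omega$ takes $f_k^r=f_k^{\max}=\max\{f_{k-j}:0\le j\le\min(k,\omega)\}$. We need only one property of the adaptive rule of [1]. It starts with $f_0^r=f_0$, and it gives $f_k^r\in\{f_{k-1}^r,f_k^{\max}\}$ as long as every iteration produces a new lowest value.

The *unit iteration* consists of (2.1) and $s_k=-B_k^{-1}g_k$. Fix an arbitrary $\sigma\in(0,1)$ for the rest of the paper.

**Definition 2.1** A pair $(x_0,B_0)$ is *trapped* if the unit iteration is well defined, $\{x_k\}$ is bounded, $\inf_k\|g_k\|>0$, and for all $k$

$$f_k-f_{k+1}\ge\delta_k/10,\qquad |g_{k+1}^Ts_k|\le\sigma\delta_k, \tag{2.2}$$

$$f_{\max(k-2,0)}-f_{k+1}\ge\delta_k/2. \tag{2.3}$$

**Lemma 2.1** From a trapped pair, each of the following methods generates the unit iteration, and hence has no stationary cluster point:

(i) BFGS with a line search that tries the unit step first and accepts it under the weak or strong Wolfe conditions, with Armijo constant $\theta\le1/10$ and curvature constant $\sigma$;

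(ii) Algorithm 2.1 with $\Delta_0\ge\sup\|s_k\|$ and $c_0\le1/5$;

(iii) Algorithm 2.1 with $\Delta_0\ge\sup\|s_k\|$, any $c_0\in(0,1)$, and the rule of [1] or [3] with $\omega\ge2$.

**Proof** By (2.2), $y_k^Ts_k\ge(1-\sigma)\delta_k>0$, so the matrices remain positive definite and (i) holds. The predicted reduction of the unit step is $\delta_k/2$, so $r_k\ge1/5$. In case (iii), the values $f_k$ decrease strictly, and induction gives $f_k^r\ge f_k^{\max}$. Then (2.3) gives $r_k\ge1$. In both cases every trial step is accepted and the radius never decreases. ∎

## 3 Construction of a cycle

Let $n=2$ and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. When describing one unit step we omit $k$ and mark the next iteration by $+$. Put

$$D=1/\det B,\qquad e=-g_+^Ts/\delta,\qquad \tau=1-e .$$

**Lemma 3.1** If $g^Ts<0$ and $D>0$, exactly one positive definite $B$ satisfies $Bs=-g$ and $\det B=1/D$. If $\tau>0$, then

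$$D_+=\frac D\tau,\qquad s_+=\frac e\tau s-\frac{D\,g^TJg_+}{\tau^2\delta}Jy . \tag{3.1}$$

**Proof** Let $v^Ts>0$. The symmetric solutions of $Hv=s$ are the matrices

$$H=\frac{ss^T+t(Jv)(Jv)^T}{v^Ts},\qquad t\in R,$$

and $\det H=t$. The choice $v=-g$ proves the first claim. The standard identity $\det B_+=\det B\cdot y^Ts/s^TBs$ gives $D_+=D/\tau$. Thus $B_+^{-1}$ is the above matrix with $v=y$, $t=D/\tau$ and $v^Ts=\tau\delta$. Multiplication by $-g_+$ gives (3.1). ∎

Write $x=(a,z)$. When $z\ne0$ and $\partial_zf\neq0$, define $b,\ell,p,u$ by

$$g=b\,(z\ell,\,1)^T,\qquad s=(p,\,uz)^T,$$

and put $\rho=b/b_+$ and $\hat\ell=(1+u)\ell_+$. Then $g_+=b_+(z\hat\ell,1)^T$, and

$$\delta=-zb(\ell p+u),\qquad e=\frac{\hat\ell p+u}{\rho(\ell p+u)}. \tag{3.2}$$

We have $g^TJg_+=zbb_+(\ell-\hat\ell)$ and $(\ell-\hat\ell)p=(\ell p+u)(1-\rho e)$. Hence, with $K=Db_+^2(1-\rho e)/(p\tau^2)$, one step becomes

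$$\begin{aligned}
&a_+=a+p,\qquad z_+=(1+u)z,\qquad D_+=D/\tau,\\
&p_+=\frac{ep}{\tau}+K(1-\rho),\qquad u_+=\frac{eu/\tau-K(\hat\ell-\rho\ell)}{1+u}.
\end{aligned} \tag{3.3}$$

If $f=z\,b(a)$, then $\ell=b'/b$, and $(a,p,u,D)$ evolves independently of $z$. We first prescribe numbers $b_k,\ell_k$ at points $a_k$, and interpolate them in Section 4.

A *cycle* is a pair of $P$-periodic real sequences $a_k,b_k$ such that $b_k\neq0$, $p_k=a_{k+1}-a_k\ne0$, and

$$2p_kp_{k+1}=b_{k+1}(b_{k+1}-b_k). \tag{3.4}$$

We put $\rho_k=b_k/b_{k+1}$ and $T_k=2p_k^2/b_{k+1}^2$, and we also require $\lambda=\prod_{k<P}T_k^{-1}<1$. Formula (3.4) says that $p_{k+1}/p_k=(1-\rho_k)/T_k$. Therefore both backward recurrences

$$w_k=\frac{\rho_k(w_{k+1}-1)}{1-\rho_k},\qquad \varphi_k=w_k+\frac{\rho_k}{T_k}\varphi_{k+1} \tag{3.5}$$

have multiplier $\lambda$ over a period. They have unique periodic solutions, which depend continuously on the cycle.

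**Lemma 3.2** Suppose that a cycle has all $\varphi_k>0$. Put

$$\ell_k=\frac{w_k-1}{\varphi_kp_k},\quad u_k=-\frac{w_k}{\varphi_k},\quad F_k=\frac{\varphi_{k+1}}{T_k\varphi_k},\quad A_k=\varphi_k(1-F_k).$$

With the data $b_k,\ell_k$, Formula (3.3) maps $(a_k,p_k,u_k,\frac12)$ to $(a_{k+1},p_{k+1},u_{k+1},\frac12)$. In this step

$$e=0,\qquad \frac{zb}{\delta}=\varphi_k,\qquad \frac{z_+b_+}{zb}=F_k . \tag{3.6}$$

Over one period, $z$ is multiplied by $\lambda$.

**Proof** The definitions give $\ell_kp_k+u_k=-1/\varphi_k$ and $1+u_k=\rho_kF_k$. By (3.5),

$$\hat\ell p_k=\frac{\rho_k(w_{k+1}-1)}{\varphi_k(1-\rho_k)}=-u_k .$$

This proves (3.6). Hence $D_+=1/2$, $K=p_k/T_k$ and $p_+=p_{k+1}$. Also

$$u_+=-\frac{w_k-\rho_k(w_k-1)}{\rho_k\varphi_{k+1}}=-\frac{w_{k+1}}{\varphi_{k+1}}.$$

Finally $\prod(1+u_k)=\prod\rho_kF_k=\lambda$. ∎

For $f=zb(a)$, the number $A_k$ is therefore the Armijo ratio $(f_k-f_{k+1})/\delta_k$.

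**Lemma 3.3** For every large integer $M$ there is a cycle of period $2M$ with $b_0=1$. As $M\to\infty$, its data tend to the values in Table 1, uniformly in $k$.

**Table 1** Limiting data of the cycles

| $k \bmod M$ | $-1$ | $0$ | $1$ | other |
|---|---|---|---|---|
| $w_k$ | 1/3 | 5/9 | 5/9 | 1/3 |
| $\rho_k$ | −3 | 5 | −5 | −1 |
| $T_k$ | 18 | 200/9 | 18 | 2 |
| $\varphi_k$ | 2/9 | 2/3 | 40/81 | 2/9 |
| $F_k$ | 1/6 | 1/30 | 1/40 | 1/2 |
| $A_k$ | 5/27 | 29/45 | 13/27 | 1/9 |

**Proof** For $t$ near $1/3$, define $M$-periodic sequences as follows. Let $w_0=w_1=5/9$ and $w_k=t$ otherwise. Let $S_0=(20/81)^2/(t(1-t))$ and $S_k=t(1-t)$ otherwise. Put

$$\rho_k=\frac{w_k}{w_k+w_{k+1}-1},\qquad T_k=\frac{S_k}{(w_k+w_{k+1}-1)^2}.$$

The first recurrence in (3.5) holds. Since $S_kS_{k+1}=w_{k+1}^2(1-w_{k+1})^2$, we also have

$$T_kT_{k+1}=(1-\rho_k)^2\rho_{k+1}^2 . \tag{3.7}$$

Set $b_0=1$, $b_{k+1}=b_k/\rho_k$, $p_0=b_1\sqrt{T_0/2}$ and $p_{k+1}=p_k(1-\rho_k)/T_k$. Induction with (3.7) gives $T_k=2p_k^2/b_{k+1}^2$, and (3.4) follows.

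To close the cycle, consider

$$\prod_{k<M}|\rho_k|=|\rho_{-1}\rho_0\rho_1|\Big(\frac t{1-2t}\Big)^{M-3}.$$

This equals 75 at $t=1/3$. For any fixed $t$ slightly below $1/3$, it tends to zero as $M\to\infty$. So it equals 1 at some $t_M$, with $t_M\to1/3$.

For $t=t_M$, both $|b_k|$ and $|p_k|$ are $M$-periodic. Only $\rho_0$ exceeds 1, so $p_{k+M}=-p_k$. Thus $b_k$ and $a_k=\sum_{j<k}p_j$ have period $2M$. All $T_k$ exceed 1, so $\lambda<1$.

At $t=1/3$, substitution gives the listed $\rho_k$ and $T_k$, and shows that the listed $\varphi_k$ solve (3.5). Since $|\rho_k|/T_k\le1/2+o(1)$, the recurrence for $\varphi$ is a contraction in the maximum norm, uniformly in $M$. This gives the uniform convergence. ∎

## 4 Local convergence to the cycle

Linearize (3.3) about a cycle, for $f=zb(a)$. Let $\alpha_k,\beta_k,\nu_k,d_k,v_k$ be the first variations at iteration $k$ of $a/p_k$, $p/p_k$, $u$, $\log D$ and $p_k\ell$. Then

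$$v_k=\kappa_k\alpha_k,\qquad \kappa_k=p_k^2\,\ell'(a_k).$$

The *gains* $\kappa_k$ are free, because $b''(a_k)$ has not been prescribed. Let $\mathcal J_k$ be the matrix that maps $(\alpha_k,\beta_k,\nu_k,d_k)$ to the next such vector.

Formulae (3.3) are invariant under

$$(a,p,\ell,b,D)\mapsto(ta,\,tp,\,\ell/t,\,t'b,\,t^2D/t'^2),\qquad t,t'\neq0 .$$

Hence $\mathcal J_k$ is a continuous function of $\rho_k,T_k$ and the values of $w,\varphi,\kappa$ at $k$ and $k+1$.

**Lemma 4.1** Suppose that at every step $\rho,T,w,\varphi$ take the values in the last column of Table 1. There are an integer $L$ and gains $\kappa_0,\dots,\kappa_{L-1}$ such that $\mathcal J_{L-1}\cdots\mathcal J_0=0$, whatever the later gains are.

**Proof** After scaling, the step is linearized at

$$p=b^2=1,\quad \rho=-1,\quad u=-\tfrac32,\quad \ell=\ell_+=-3,\quad\hat\ell=\tfrac32,\quad D=K=\tfrac12 .$$

Write $e_k$ for the variation of $e$. The variations of $\rho$, $\hat\ell$ and $\log K$ are respectively

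$$-3\beta_k,\qquad -3\nu_k-\tfrac12v_{k+1},\qquad d_k-6\alpha_{k+1}-\beta_k+3e_k .$$

Formulae (3.2) and (3.3) then give

$$\begin{aligned}
\alpha_{k+1}&=\alpha_k+\beta_k,\qquad d_{k+1}=d_k+e_k,\\
9e_k&=3\beta_k-4\nu_k-v_{k+1},\\
\beta_{k+1}&=d_k-6\alpha_{k+1}+\tfrac12\beta_k+4e_k,\\
\nu_{k+1}&=3e_k-\tfrac32d_k+9\alpha_k-4\nu_k+v_k .
\end{aligned} \tag{4.1}$$

In the last line, the second line was used to eliminate $v_{k+1}$.

Let $E$ be the forward shift. Eliminating $\beta,e,\nu$, we obtain

$$\begin{aligned}
(2E^2+9E+1)\alpha&=2(4E-3)d,\\
(3E^2+9E-48)\alpha-(9E^2+39E-54)d&=(E+2)^2v .
\end{aligned} \tag{4.2}$$

Eliminating $d$ gives $Q\alpha+Rv=0$, where

$$Q=9(2E^4+15E^3+22E^2-E-38),$$

$$R=2(4E-3)(E+2)^2=8E^3+26E^2+8E-24 .$$

The polynomial $Q$ vanishes at neither $-2$ nor $3/4$. So there are polynomials $U,V$ with $UR-VQ=1$. The sequence $\xi=U\alpha+Vv$ satisfies $R\xi=\alpha$ and $Q\xi=-v$. Therefore

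$$(Q\xi)_k+\kappa_k(R\xi)_k=0 . \tag{4.3}$$

This equation determines $\xi_{k+4}$ from $\kappa_k$ and the vector $\Xi_k=(\xi_k,\dots,\xi_{k+3})$, linearly in $\Xi_k$.

We claim that finitely many gains can steer any given nonzero vector to zero under (4.3). Use zero gains until $(R\xi)_k\ne0$. This must happen, since $Q\xi=R\xi=0$ would imply $\xi=0$. Now prescribe $\xi_{k+4}=t$ and $\xi_j=0$ for $j>k+4$. All four coefficients of $R$ are nonzero. So, for large $t$, we have $(R\xi)_j\neq0$ for $k\le j\le k+4$. The gains $\kappa_j=-(Q\xi)_j/(R\xi)_j$ produce the prescribed values, and $\Xi_{k+5}=0$. This proves the claim.

Apply the claim to a nonzero vector in the range of the transition matrix obtained so far. Each application lowers the rank. After at most four applications, we have gains for which every solution of (4.3) vanishes for $k\ge L$.

For these gains, every solution of (4.1) has $\alpha_k=\beta_k=v_k=0$ for $k\ge L$. The two polynomials that multiply $d$ in (4.2) are coprime, so $d_k=0$ for $k\ge L$. By (4.1), also $e_k=\nu_k=0$. ∎

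**Lemma 4.2** There are a cycle with distinct $a_0,\dots,a_{P-1}$ and $b_0>0$, and a polynomial $b(a)$ of degree less than $3P$, such that:

(i) $b(a_k)=b_k$ and $b'(a_k)=b_k\ell_k$;

(ii) $\mathcal M=\mathcal J_{P-1}\cdots\mathcal J_0$ satisfies $\|\mathcal M\|<1/2$;

(iii) $\varphi_k>1/5$, $F_k<5/9$, $A_k>1/10$ and $\rho_k\notin[1,2]$ for all $k$, while $F_0<1/4$ and $A_0>1/2$.

**Proof** The cycles of Lemma 3.3 satisfy (iii) for large $M$. In each half period, cut the steps $2,\dots,M-2$ into blocks of length $L$ and a remainder. Use the gains of Lemma 4.1 on each block, and zero gains elsewhere. For large $M$, the product over each block has norm at most $1/2$. At most $2(L+3)$ other factors occur, and their norms are bounded independently of $M$. Hence (ii) holds for some $M$, which we now fix.

Next we separate the points $a_k$. Write (3.4) as

$$b_k=b_{k+1}-2p_kp_{k+1}/b_{k+1}.$$

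The derivative of the right side with respect to $b_{k+1}$ is $2-\rho_k$. Its modulus exceeds 1 by Table 1. By the implicit function theorem, the periodic solution $b_k$ persists and varies continuously under all small periodic changes of the $a_k$. So we can make these points distinct and keep (ii) and (iii), with the same gains. Hermite interpolation then gives $b(a)$ with the required values and first two derivatives. ∎

From now on this cycle and this polynomial are fixed. Put $x_k^*=(a_k,0)$.

**Lemma 4.3** Consider a sequence generated by (3.3) from a point with $z>0$. Suppose that at every iteration $k$, the numbers $a,p,u,D,b,\ell$ are sufficiently close to their values on the cycle. Then it is a bounded unit iteration, with $\inf\|g_k\|>0$ and $|g_{k+1}^Ts_k|\le\sigma\delta_k$. If also $f/(zb)$ is always sufficiently close to 1, the initial pair is trapped.

**Proof** The three quantities in (3.6) are close to $0,\varphi_k,F_k$. So $zb$ is positive and decreasing, $\delta>0$, and $|e|\le\sigma$. Lemma 3.1 and $\|g\|\ge|b|$ give the first assertion.

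For the second, $A_k>1/10$ gives (2.2), and $A_0>1/2$ gives (2.3) at $k=0$. By Lemma 4.2(iii), the left side of (2.3) is at least $\frac15(4-\frac59)\delta_1$ at $k=1$. It is at least $\frac15(\frac{81}{25}-\frac59)\delta_k$ for $k\ge2$. Both coefficients exceed $1/2$. ∎

Call $X=(a,p,u,D,z)$ the *state*, and put $X^*=(a_0,p_0,u_0,\frac12,0)$.

**Lemma 4.4** Let $f=z\gamma(a,z)$, where $\gamma\in C^2$ and $\gamma(a,0)=b(a)$. The map $\Psi$ given by $P$ steps of (3.3) is $C^1$ near $X^*$ and fixes $X^*$. In a suitable norm, $\|\Psi'(X^*)\|<1$.

**Proof** The data entering (3.3) are $\partial_zf=\gamma+z\gamma_z$ and $\ell=\gamma_a/(\gamma+z\gamma_z)$. Both are $C^1$ near the points $x_k^*$, also at $z=0$. By Lemma 3.2, $X^*$ is fixed. Since $z_+=(1+u)z$, the derivative is block triangular, with one block similar to $\mathcal M$ and the other equal to $\lambda$. Its spectral radius is therefore less than 1. ∎

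The functions in this lemma vanish on a line, and a polynomial with bounded level sets cannot do so. We therefore allow perturbations of high order. Let $f^0=zb(a)+z^2$, and use the norm that Lemma 4.4 provides for it.

**Theorem 4.1** There is an integer $N\ge3$ with the following property. For each $C>0$ there is $\varepsilon>0$ such that, if $f\in C^1$ satisfies

$$|f-f^0|+\|\nabla f-\nabla f^0\|\le C\|x-x_k^*\|^{2N-1}\quad\text{for }\|x-x_k^*\|\le1\text{ and all }k, \tag{4.4}$$

then each state in the nonempty open set

$$\Omega=\{X:\ \|X-X^*\|<\varepsilon,\ \ z>\|X-X^*\|^{2N-3}\}$$

is the state of a trapped pair. The cluster points of its iterates are $x_0^*,\dots,x_{P-1}^*$.

**Proof** Let $\Psi$ be the map for $f^0$. Choose $q$ with $\|\Psi'(X^*)\|<q<1$, and then $N\geq3$ with $q^{2N-3}<\lambda/2$. The set $\Omega$ contains $X^*+(0,0,0,0,z)$ for small $z>0$.

Take $X\in\Omega$ and put $\eta=\|X-X^*\|$. At a point within $O(\eta)$ of $x_k^*$ whose second coordinate is comparable to $z$ in modulus, replacing $f^0$ by $f$ changes $b$, $\ell$ and $f/(zb)$ by

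$$O(\eta^{2N-1}/z)=O(\eta^2).$$

Formulae (3.3) are smooth in these data, and $1+u_k\ne0$. Induction over the $P$ steps shows that all iterates are points of this kind. It also shows that the final state is $X'=\Psi(X)+O(\eta^2)$, with constants independent of $f$ for given $C$.

For small $\varepsilon$, it follows that

$$\|X'-X^*\|\le q\eta,\qquad z'\ge\lambda z/2>(q\eta)^{2N-3}.$$

Thus $X'\in\Omega$, and the states converge geometrically to the cycle. Lemma 4.3 completes the proof. ∎

## 5 Failure of global convergence

**Theorem 5.1** There is a polynomial on $R^2$ with bounded level sets for which a nonempty open set of pairs $(x_0,B_0)$ is trapped.

**Proof** Take

$$f(a,z)=z\,b(a)+z^2+\prod_{k=0}^{P-1}(a-a_k)^{2N}. \tag{5.1}$$

We have $zb+z^2=(z+b/2)^2-b^2/4$ and $2NP>2\deg b$. So $f(x)\to\infty$ as $\|x\|\to\infty$. Condition (4.4) holds for some $C$. The state depends continuously on $(x_0,B_0)$ where $z\ne0$, so the pairs with state in $\Omega$ form an open set. By Theorem 4.1, this set is nonempty and its pairs are trapped. ∎

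By Lemma 2.1, failure has positive probability under every distribution of $(x_0,B_0)$ with full support. The line search of [13] tries the unit step first. Hence the assertion of Challenge 7.1 is false for such distributions when the Armijo constant is at most $1/10$.

**Theorem 5.2** For every compact $\Gamma\subset R^2$, there is a polynomial with bounded level sets for which all pairs in a neighborhood of $\Gamma\times\{I\}$ are trapped.

**Proof** Let $f$ be (5.1), and let $Z$ be the union of the discs in (4.4). Apply Theorem 4.1 with a constant $C$ strictly larger than $f$ requires. Choose $(\bar x,\bar B)$ with state in $\Omega$ and $\bar x$ in the interior of $Z$. The unit iteration and Definition 2.1 are affine invariant. After a change of variables, we may assume that $\bar B=I$ and translate $Z$ as far from $\Gamma$ as we wish.

Let $\tilde f$ be a smooth function equal to $f$ near $Z$ and to $\frac12\|x-\bar x\|^2+\Lambda$ near $\Gamma$. For $x_0\in\Gamma$ and $B_0=I$, we get

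$$x_1=\bar x,\qquad y_0=s_0+\nabla f(\bar x).$$

As the distance from $\Gamma$ to $\bar x$ grows, $B_1\to I$ and $g_1^Ts_0/\delta_0\to0$, uniformly on $\Gamma$. For a large distance, the states of $(x_1,B_1)$ therefore lie in a compact subset of $\Omega$, and $|g_1^Ts_0|<\sigma\delta_0$. For large $\Lambda$, also $\tilde f(x_0)-\tilde f(x_1)>\delta_0$. These properties survive small changes of $x_0$ and $B_0$, and $C^1$-small changes of $\tilde f$.

Approximate $\tilde f$ by a polynomial in the $C^{2N}$ norm on a disc containing $\Gamma\cup Z$ in its interior. A small Hermite correction restores the derivatives of order less than $2N$ at each $x_k^*$. Then add a small positive multiple of $\prod_k\|x-x_k^*\|^{2N'}$, with $N'\ge N$ so large that this term dominates at infinity. The resulting polynomial has bounded level sets and satisfies (4.4) in the original variables. So $(x_1,B_1)$ is trapped, and therefore so is $(x_0,B_0)$. ∎

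**Theorem 5.3** Let $\gamma^0\in C^2$ satisfy $\gamma^0(a,0)=b(a)$. There is a neighborhood of $\gamma^0$, in the $C^2$ norm near the points $x_k^*$, with the following property. One nonempty open set of pairs is trapped for $f=z\gamma(a,z)$, for all $\gamma$ in that neighborhood.

**Proof** By Lemma 4.4, the map $\Psi$ for $\gamma^0$ sends a small closed ball about $X^*$ into its interior. The same holds for every nearby $\gamma$. By Lemma 4.3, all states in this ball with $z>0$ are trapped. Fix a pair whose state for $\gamma^0$ is an interior point of this half ball. The states of nearby pairs for nearby $\gamma$ also lie in it. ∎

For example, consider fitting an amplitude $z$ and a shape parameter $a$ by minimizing $\frac12\|z\psi(a)-\bar y\|^2$. Up to a constant, every such objective has the form $z\gamma(a,z)$. Theorem 5.3 applies to all models $\psi$ that are $C^2$-close to $(b(a),1)^T$ and all data $\bar y$ close to $(-1,0)^T$.

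**Theorem 5.4** For every integer $r\ge2$, there is $f\in C^r(R^2)$ with bounded level sets and a nonempty open set of trapped pairs for which $f_k-f_{k+1}\ge\delta_k$ for all $k$. For these pairs, Lemma 2.1(i) holds for every $\theta<1$, and Lemma 2.1(ii) holds for every $c_0<1$.

**Proof** We take $f=zb(a)+h(a)$. The slopes of $h$ will make the iterates approach the cycle slowly, which leaves room to prescribe the values of $h$.

*The linear response.* Add an input $\zeta_l$ to $\ell$ at iteration $l$. Let $G(k,l)$ be the first-order effect of a unit input on the coordinate $a$ at iteration $k>l$. In (3.3), $p_+$ depends on $\ell_+$ only through $e$. On the cycle, $\partial e/\partial\ell_+\neq0$ and

$$\frac{\partial p_+}{\partial e}=p_k\Big(1+\frac{(1-\rho_k)(2-\rho_k)}{T_k}\Big)\ne0,$$

because $\rho_k\notin[1,2]$. Thus $G(k,k-1)\ne0$. By Lemma 4.2(ii), $G(k,l)=O(2^{-(k-l)/P})$.

Let $1/2<\mu<1$ and $\zeta_{l+P}=\mu\zeta_l$ for all integers $l$. The response $C_k=\sum_{l<k}G(k,l)\zeta_l$ satisfies $C_{k+P}=\mu C_k$. As a linear form in one period of inputs, it contains $\zeta_{k-1}$ with coefficient

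$$\sum_{j\ge0}G(k,k-1-jP)\mu^{-j}.$$

This is a nonzero analytic function of $1/\mu$. Hence we can choose $\mu$ with $\mu^r>\lambda$, and then the inputs, so that all $C_k\ne0$.

*The nonlinear response.* Let $\bar z_k=\prod_{j<k}(1+u_j)$, and let $t>0$ be small. Suppose for the moment that at iteration $k$

$$h'=t\,\zeta_k\bar z_kb_k . \tag{5.2}$$

Let $z_k$ be the second coordinate of $x_k$, and put $t_j=t(\mu\lambda)^j/z_{jP}$. Let $Y_j$ be the deviation of $(a/p_0,p/p_0,u,\log D)$ from the cycle at iteration $jP$.

At iteration $jP+i$, with $0\le i\le P$, the term added to $\ell$ is $t_j\zeta_i$ times a smooth factor that equals 1 on the cycle. So $(Y_j,t_j)\mapsto(Y_{j+1},t_{j+1})$ is a fixed smooth map. Its derivative at zero is block triangular, with blocks $\mathcal M$ and $\mu$. Let $(W,1)$ be the eigenvector for $\mu$, which corresponds to the response $C_k$. If $\|Y_j-t_jW\|\le t_j$, then

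$$t_{j+1}=\mu t_j(1+O(t_j)),\qquad Y_{j+1}-t_{j+1}W=\mathcal M(Y_j-t_jW)+O(t_j^2).$$

Take $\varepsilon$ small and $t$ much smaller. Consider the open set of initial states with $|z_0-1|<\varepsilon$ and $\|Y_0-t_0W\|<\varepsilon t_0$. Since $\|\mathcal M\|<\mu$, the last inequality persists for all $j$, and $t_j=t_0\mu^j(1+O(t))$. Hence the first coordinate of $x_k$ is

$$\tilde a_k+O(\varepsilon t\mu^{k/P}),\qquad \tilde a_k=a_k+tC_k, \tag{5.3}$$

with a constant independent of $\varepsilon$ and $t$. Also $z_k$ and $\delta_k$ are $O(\lambda^{k/P})$.

*The function $h$.* Since all $C_k\ne0$, there is $c>0$ such that the intervals $|a-\tilde a_k|\le2ct\mu^{k/P}$ are disjoint for all small $t$. Let $\chi$ be smooth, equal to 1 on $[-1,1]$, and supported in $(-2,2)$. Define

$$h(a)=\sum_{k\ge0}\chi\Big(\frac{a-\tilde a_k}{ct\mu^{k/P}}\Big)\Big(\Lambda\lambda^{k/P}+t\zeta_k\bar z_kb_k(a-\tilde a_k)\Big).$$

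The $C^r$ norm of term $k$ is $O((\lambda/\mu^r)^{k/P})$, so $h\in C^r$. For small $\varepsilon$, induction with (5.3) shows that $x_k$ lies where the $k$-th cutoff equals 1. This justifies (5.2).

The first assertion of Lemma 4.3 applies. Moreover $f_k=\Lambda\lambda^{k/P}+O(\lambda^{k/P})$, and neither the remainder nor $\delta_k$ depends on $\Lambda$. For large $\Lambda$, we get $f_k-f_{k+1}\ge\delta_k$. Finally, changing $f$ outside a large disc makes its level sets bounded. ∎

**Remark 5.1** Stable failure also occurs for $C^\infty$ functions with bounded level sets in every dimension $n>2$. Add to (5.1) a smooth coercive function of $x'\in R^{n-2}$ that vanishes for $\|x'\|\le1$. Let $x_0'$ be small and $H=B_0^{-1}$ nearly block diagonal, and put $W=H_{21}H_{11}^{-1}$. In the variables $(x,\,x'-Wx)$, the initial matrix is block diagonal and the second block of the gradient is zero. So $x'-Wx$ stays constant, $x'$ stays small, and $x$ follows the planar iteration from $(x_0,H_{11}^{-1})$.

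**Remark 5.2** In our examples $\|B_k\|\ge\|g_k\|^2/\delta_k\to\infty$, so they do not contradict Theorem 3.1 of [1]. Changing (5.1) far away makes its gradient globally Lipschitz, as assumed there. The boundedness assumption of that theorem therefore cannot be dropped for BFGS, even for almost all initial data.

**Remark 5.3** The period and the degree are finite, but we have not computed them. We do not claim that failure survives arbitrary perturbations of $f$. Our results leave open whether these methods succeed from almost all initial data on a generic smooth function.
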